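\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cb}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof and the Exact Range of a Risk-Estimation Bound for Predictive Densities in Imbalanced Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sample-reuse estimate of predictive Kullback--Leibler (KL) risk that Sarkar, Mukherjee and Yano introduced for linear mixed models with few replicated units. Their main theorem asserts a rate $c_n$ for its error. As printed, the theorem is false. The estimate omits a term for each coordinate that has too few donor units, and the resulting bias need not even vanish.

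We give a short, self-contained proof of a corrected theorem. It yields the rate $c_n$ under an explicit condition on the replication fraction and the threshold, and we show that this condition cannot be weakened. For the designs treated in the original proof, the error equals an explicit bias plus $O_p(c_n)$ over the whole printed range. The proof uses a concavity inequality, the triangle inequality and a count of donors. It requires no assumption on the prior and no analysis of the dependence created by sample reuse.
\end{abstract}

\section{Introduction}
We consider the estimation of the KL risk of a Bayes predictive density in a linear mixed model (LMM) with many units. An empirical Bayes (EB) procedure can use such an estimate to choose its prior. In Gaussian models the risk is a difference of expected log-marginals at two noise levels \citep{george2006}. One level is that of the data. The other is lower, so a unit's own observations cannot be made to mimic it by adding noise.

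\citet{smy2026}, henceforth SMY, overcome this by borrowing from more precisely observed units, which we call \emph{donors}. They add noise to each donor's statistic and average it out, in the manner of \citet{brown2013}. Their main result, Theorem~2, gives a convergence rate for the resulting risk estimate. According to SMY, the earlier work of \citet{my2025} takes the fixed effects and the scale as known and does not cover varying degrees of replication. We know of no other proof of the rate.

\subsection{Predictive Set-up}
For units $i=1,\dots,n$, the past and future responses are
\begin{align*}
Y_{ik}&=x_{ik}'\beta+u_{ik}\gamma_i+\sigma\epsilon_{ik}, && k=1,\dots,K_i,\\
\tilde Y_{ik}&=\tilde x_{ik}'\beta+v_{ik}\gamma_i+\sigma\tilde\epsilon_{ik}, && k=1,\dots,\tilde K_i .
\end{align*}
The errors are i.i.d.\ $N(0,1)$ and the $\gamma_i$ are i.i.d.\ from an unknown law $g_0$. The errors, the random effects and the collection $\cb$ of all covariates are mutually independent. The counts $K_i,\tilde K_i\ge1$ are nonrandom and may depend on $n$. A unit is \emph{replicated} if $K_i\ge2$, and $N=n\eta_n$ is the number of such units. Put
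\[
\kappa_n=\sum_i\tilde K_i,\qquad u_i=\Big(\sum_k u_{ik}^2\Big)^{1/2},\qquad t_{ik}=u_i^2+v_{ik}^2 .
\]
We write $\phi(\cdot\,;a,s)$ for the $N(a,s^2)$ density, and $\ex_\gamma$ for expectation given $\cb$ and all the $\gamma_i$.

\subsection{Bayes Predictive Densities and Their Risk}
Fix a probability distribution $g$ on $\mathbb R$. Let $\hat p_{ik}[b,s]$ be the conditional density of $\tilde Y_{ik}$ given the past, computed with $(b,s,g)$ in place of $(\beta,\sigma,g_0)$. As in SMY's risk formula, future coordinates are predicted one at a time; when all $\tilde K_i=1$, the product of these densities is the joint Bayes predictive density. The KL risk is
\[
\R_n(b,s)=\frac1{\kappa_n}\sum_{i,k}\ex_\gamma\Lambda_{ik}(b,s),\qquad
\Lambda_{ik}(b,s)=\log\frac{\phi(\tilde Y_{ik};\tilde x_{ik}'\beta+v_{ik}\gamma_i,\sigma)}{\hat p_{ik}[b,s](\tilde Y_{ik})}.
\]
Given estimators $(\hat\beta,\hat\sigma)$, the target is $\R_n=\R_n(\hat\beta,\hat\sigma)$. As in SMY's appendix, the estimators are inserted after the expectation is taken. Section~\ref{sec:remarks} treats the other order.

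\subsection{Our Contributions}
(a) The printed statement of SMY's Theorem~2 cannot be proved, because it is false. We prove its conclusion for exactly those replication fractions and thresholds for which the assumptions imply it (Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:sharp}).

(b) In the setting of SMY's proof, their rate holds over the whole printed range once an explicit bias is subtracted (Theorem~\ref{thm:main}(b)). It holds with no bias term for their hybrid predictive density (Corollary~\ref{cor:hybrid}).

(c) SMY's argument combines an asymptotic risk expansion, three variance calculations and two lemmas on a dependency fraction. Ours applies the triangle inequality to an exact identity, so no covariances between reused observations arise. It invokes none of their results and allows any prior. When past and future covariates are independent, a rank argument finishes the proof and removes a logarithm.

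\subsection{Organization of the paper}
Section~\ref{sec:est} recalls the estimator and rewrites it. The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:disc}. The Appendix contains the proofs.

\section{The Sample-Reuse Risk Estimator}\label{sec:est}
Let $X_i(b)=u_i^{-2}\sum_k u_{ik}(Y_{ik}-x_{ik}'b)$ and $Z_i=X_i(b)/s$, and define
\[
m_g(a;u,v,s)=\int\phi\Big(a;\frac{v\gamma}{s},\frac{|v|}{u}\Big)g(d\gamma),\qquad
\tilde m_g(a;u,v,s)=m_g\big(a;\sqrt{u^2+v^2},v,s\big).
\]
The donors of the pair $(i,k)$ form the set $S_{ik}=\{j:u_j^2\ge t_{ik}\}$. For an integer threshold $h_n\ge1$, let $\I=\{(i,k):|S_{ik}|\ge h_n\}$. We call the pairs outside $\I$ \emph{omitted}. With $\zeta$ an independent $N(0,1)$ variable, set\footnote{SMY print $Z_i$ in place of $Z_j$, and an extra factor $\hat\sigma$ on the noise. The mean and variance they state for $\hat W_{ikj}$ require the form given here.}
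\[
\hat W_{ikj}=v_{ik}\big\{Z_j+(t_{ik}^{-1}-u_j^{-2})^{1/2}\zeta\big\},\qquad j\in S_{ik}.
\]
SMY's estimate is $\hat R_n=\hat R_n(\hat\beta,\hat\sigma)$, where $\hat R_n(b,s)=\kappa_n^{-1}\sum_{i,k}\hat\rho_{ik}$ and
\begin{equation}\label{eq:est}
\hat\rho_{ik}=\frac12\log\frac{t_{ik}}{u_i^2}+\log m_g(v_{ik}Z_i;u_i,v_{ik},s)
-\frac{1}{|S_{ik}|}\sum_{j\in S_{ik}}\ex_\zeta\log\tilde m_g(\hat W_{ikj};u_i,v_{ik},s).
\end{equation}
For omitted pairs, the last term of \eqref{eq:est} is deleted.

Both log-marginals can be written through one nonnegative function,
\[
H(x,\lambda)=-\log\int e^{-\lambda(x-\gamma)^2/2}\,g(d\gamma),
\]
because $\log m_g(vx/s;\sqrt t,v,s)=\frac12\log\{t/(2\pi v^2)\}-H(x,t/s^2)$. For $0<t\le u_j^2$, put
\[
G_j(t;b,s)=\ex_\zeta H\big(X_j(b)+s(t^{-1}-u_j^{-2})^{1/2}\zeta,\;t/s^2\big),\qquad
\ell_{ik}=\frac12\log\frac{t_{ik}}{2\pi v_{ik}^2}.
\]
Then \eqref{eq:est} becomes
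\begin{equation}\label{eq:est2}
\hat\rho_{ik}=-G_i(u_i^2;b,s)+
\begin{cases}
|S_{ik}|^{-1}\sum_{j\in S_{ik}}G_j(t_{ik};b,s), & (i,k)\in\I,\\
\ell_{ik}, & (i,k)\notin\I.
\end{cases}
\end{equation}

\section{Theory}\label{sec:theory}
We keep SMY's numbering of the assumptions. The bound on $K_i$ in A3 comes from Step~1 of their proof, and the sampling of replicates in A4 is that of their Lemma~4.

\medskip
\noindent\textbf{A1.} For some $\alpha\in(0,1/2]$, we have $\ex\|\hat\beta-\beta\|^4=o(n^{-4\alpha})$ and $\hat\sigma^{-1}-\sigma^{-1}=O_p(n^{-\alpha})$. Also $\hat\sigma\ge s_0$ for a constant $s_0\in(0,\sigma]$.

\noindent\textbf{A2.} All covariates are uniformly bounded, and $|u_{ik}|,|v_{ik}|$ are bounded away from zero. Also $\limsup_n n^{-1}\sum_i\gamma_i^4<\infty$, which by the strong law means $\ex\gamma_1^4<\infty$.

\noindent\textbf{A3.} The counts $K_i$ and $\tilde K_i$ are uniformly bounded.

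\noindent\textbf{A4.} The covariates $(u_{i\cdot},v_{i\cdot})$ are independent across units. The $u_{ik}$ are i.i.d.\ copies of a variable $U$ whose density $f_u$ is continuous on its support and positive at the boundary. Each $v_{ik}$ has density $f_v\le Lf_u$, for a constant $L$.

\noindent\textbf{A7.} $\liminf_n n^q\eta_n>0$ for some $q\in[0,1)$.

\medskip
We do not need their A5, a moment condition on the prior. Their A6, exchangeability of the $\gamma_i$, is implied by the model. As in the proof of their Lemma~3, the regularity in A4 is understood to make $f_u$ bounded, and bounded below near the ends of its support. Thus $U^2$ has a bounded density and, with $M=\operatorname{ess\,sup}U^2$ and some $c_0>0$,
\begin{equation}\label{eq:tail}
\pr(U^2\ge M-x)\ge c_0x,\qquad 0\le x\le M.
\end{equation}
We call the design \emph{independent} if each $v_{ik}$ is independent of $(u_{i1},\dots,u_{iK_i})$. SMY's statement does not require this, but their proof uses an independent design with all $K_i\le2$ (see their Step~3 and Lemma~4).

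Theorem~2 of SMY asserts that, whenever $h_n=o(N)$,
\begin{equation}\label{eq:claim}
\R_n-\hat R_n=O_p(c_n),\qquad c_n=\max\{n^{-(1-q)/2}\log n,\;n^{-\alpha}\}.
\end{equation}
For a counterexample, take $K_i=2$, $\tilde K_i=1$ and $h_n=1$, so that A7 holds with $q=0$. Let the $u_{ik}$ and $v_{i1}$ be positive and i.i.d., with squares uniform on $[2,3]$. Almost surely $t_{i1}>6>u_j^2$ for all $i,j$, so every pair is omitted. Since $G_i\ge0$ and $t_{i1}/v_{i1}^2\le4$, formula \eqref{eq:est2} gives
\[
\hat R_n\le-\tfrac12\log(\pi/2)<0\le\R_n
\]
for every $n$ and every prior. The error in SMY's proof is in Step~3, which equates the mean of a sum over $\I$ with the mean of a sum over all pairs.

The missing term is
\[
B_n=\frac1{\kappa_n}\sum_{(i,k)\notin\I}\{\mu(t_{ik})-\ell_{ik}\},\qquad
\mu(t)=\ex H\big(\gamma_1+\sigma t^{-1/2}\zeta,\;t/\sigma^2\big).
\]
Its size is governed by
\[
\delta_n=\begin{cases}\eta_n+h_n/N & \text{for an independent design},\\ \eta_n+(h_n/N)^{1/2} & \text{otherwise}.\end{cases}
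\]

\begin{theorem}\label{thm:main}
Assume A1--A4 and A7. Let $g$ be any probability distribution and $(h_n)$ any sequence of positive integers.
\begin{enumerate}
\item[(a)] We have $\R_n-\hat R_n=O_p(c_n+\delta_n)$. In particular, \eqref{eq:claim} holds if $\delta_n=O(c_n)$. For an independent design, the bound improves to $O_p(N^{-1/2}+n^{-\alpha}+\delta_n)$.
\item[(b)] If the design is independent and all $K_i\le2$, then $\R_n-\hat R_n=B_n+O_p(c_n)$.
\end{enumerate}
\end{theorem}

The condition $\delta_n=O(c_n)$ cannot be weakened for either kind of design.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, let $K_i\le2$, $\tilde K_i=1$ and $h_n\le N$. Let $U>0$, with $U^2$ uniform on $[2,3]$. Suppose either that the $v_{i1}$ are further independent copies of $U$, or that $v_{i1}=u_{i1}$ for all $i$. Then, for every $g$, \eqref{eq:claim} holds if and only if $\delta_n=O(c_n)$.
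\end{proposition}

For example, let $\beta$ and $\sigma$ be known, so that we may take $\alpha=1/2$, and let $\eta_n\asymp n^{-q}$. At the default threshold $h_n=1$, the assumptions imply \eqref{eq:claim} exactly when $q\ge1/3$. At $h_n=\lceil N/\log n\rceil$, which SMY allow, they imply it for no $q$.

\subsection{Proof Overview}
Given the design, and at the true $(\beta,\sigma)$, the donor average in \eqref{eq:est2} is a mean of $|S_{ik}|$ independent variables with expectation $\mu(t_{ik})$. Its $L_1$ error is therefore $O(|S_{ik}|^{-1/2})$. These errors can be added however much the donor sets overlap. A pathwise Lipschitz bound then accounts for $(\hat\beta,\hat\sigma)$.

It remains to count donors. If $K_i=1$, then $t_{ik}=u_{i1}^2+v_{ik}^2$ has the same form as $u_j^2$ for a unit with two replicates. In an independent design, the law of its rank among the $N$ sums $u_{j1}^2+u_{j2}^2$ is at most $L$ times the uniform law. This gives the rate $N^{-1/2}$.

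\subsection{A flat prior on the omitted coordinates}
For their regime with boundedly many replicated units, SMY (Section~3.2) introduce a hybrid predictive density. It uses $g$ on $\I$ and the flat prior elsewhere. Let $\R_n^{\sf m}$ be its risk, normalized by $\kappa_n$. Define $\hat R_n^{\sf m}$ like $\hat R_n$, but keep only the first term of \eqref{eq:est} for omitted pairs.

\begin{corollary}\label{cor:hybrid}
Under the conditions of Theorem~\ref{thm:main}(b), $\R_n^{\sf m}-\hat R_n^{\sf m}=O_p(c_n)$ for every $q\in[0,1)$ and every sequence $(h_n)$.
\end{corollary}

\section{Discussion}\label{sec:disc}
Replicated units supply donors to the other units, but they often have none of their own. This is why a larger $\eta_n$ can increase the bias while it reduces the noise.

Like SMY's Theorem~2, our results concern a fixed prior. We make no claim about their oracle inequality, which needs uniformity in $g$. Since $B_n$ depends on $g$ through $\mu$, it need not cancel when two priors are compared. Corollary~\ref{cor:hybrid} suggests using the hybrid density whenever $\delta_n$ is not small.

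\section{Appendix}
Throughout, $C$ denotes a finite constant that does not depend on $n$, $h_n$, the indices or the realized design.

\subsection{Proof of Theorem~\ref{thm:main}}
The two lemmas used below are proved in Section~\ref{sec:lemmas}.

\medskip\noindent\textbf{Step 1: the error at the true parameters.}
Let $r_{ik}=\tilde Y_{ik}-\tilde x_{ik}'b$ and $W_{ik}=\{u_i^2X_i(b)+v_{ik}r_{ik}\}/t_{ik}$. Drop the indices, writing $u=u_i$. The posterior of $\gamma_i$ is proportional to $e^{-u^2(X-\gamma)^2/(2s^2)}g(d\gamma)$, and
\[
u^2(X-\gamma)^2+(r-v\gamma)^2=t(W-\gamma)^2+u^2(r-vX)^2/t .
\]
Integrating $\phi(r;v\gamma,s)$ against the posterior gives the representation of \citet{george2006} in the form
\begin{equation}\label{eq:Lambda}
\Lambda_{ik}(b,s)=\Big\{\log\frac s\sigma-\frac{\tilde\epsilon^2}2+\frac{u^2(r-vX)^2}{2ts^2}\Big\}+H(W,t/s^2)-H(X,u^2/s^2).
\end{equation}
For the rest of this step, set $(b,s)=(\beta,\sigma)$ and suppress these arguments. Under $\ex_\gamma$,
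\[
X\sim N(\gamma_i,\sigma^2/u^2),\qquad W\sim N(\gamma_i,\sigma^2/t),\qquad r-vX\sim N(0,\sigma^2t/u^2),
\]
so the term in braces has mean zero. Likewise, the first argument of $H$ in $G_j(t)$ is $N(\gamma_j,\sigma^2/t)$. The random effects share one law and are independent of $\cb$. Hence
\[
\ex(\Lambda_{ik}\mid\cb)=\mu(t_{ik})-\mu(u_i^2),\qquad \ex\{G_j(t)\mid\cb\}=\mu(t).
\]
By A2 and A3, all values of $t$ that occur lie in a fixed compact subset of $(0,\infty)$. Lemma~\ref{lem:H} and $\ex\gamma_1^4<\infty$ then show that $\mu(t)\le C$, and that $\Lambda_{ik}$ and $G_j(t)$ have second moments at most $C$ given $\cb$.

By \eqref{eq:est2}, we have the exact identity
\begin{equation}\label{eq:split}
\begin{split}
\R_n(\beta,\sigma)-\hat R_n(\beta,\sigma)-B_n
={}&\frac1{\kappa_n}\sum_{i}\sum_k\big\{\ex_\gamma\Lambda_{ik}+G_i(u_i^2)-\mu(t_{ik})\big\}\\
&-\frac1{\kappa_n}\sum_{(i,k)\in\I}\frac1{|S_{ik}|}\sum_{j\in S_{ik}}\big\{G_j(t_{ik})-\mu(t_{ik})\big\}.
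\end{split}
\end{equation}
Condition on $\cb$. In the first line, the sum over $i$ has independent centered terms of variance at most $C$. The same is true of each sum over $j$ in the second line. A sum of $m$ such terms has $L_1$ norm at most $C\sqrt m$. By the triangle inequality, the conditional $L_1$ norm of \eqref{eq:split} is at most $C(n^{-1/2}+A_n)$, where
\[
A_n=\frac1{\kappa_n}\sum_{(i,k)\in\I}|S_{ik}|^{-1/2}.
\]

\medskip\noindent\textbf{Step 2: inserting the estimators.}
For $s\ge s_0$, let $e(b,s)=\|b-\beta\|+\|b-\beta\|^2+|\log(s/\sigma)|$. The variables $X$, $r$ and $W$ are affine in $b$ with bounded gradients. The last term in the braces of \eqref{eq:Lambda} equals $H(r-vX,u^2/(ts^2))$ for the point mass at zero. So Lemma~\ref{lem:H}, applied term by term, gives
\begin{equation}\label{eq:lip}
|\Lambda_{ik}(b,s)-\Lambda_{ik}(\beta,\sigma)|\le C(1+X_i^2+r_{ik}^2)\,e(b,s),
\end{equation}
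where $X_i$ and $r_{ik}$ are evaluated at $\beta$. If $e(b,s)\le1$, the first argument of $H$ in $G_j$ moves by at most $C(1+|\zeta|)e(b,s)$. The same lemma then gives
\[
|G_j(t;b,s)-G_j(t;\beta,\sigma)|\le C(1+X_j^2)\,e(b,s).
\]
The weights of these terms in $\R_n$ and $\hat R_n$ depend only on $\cb$, and their absolute values have a bounded sum. Therefore, simultaneously for all such $(b,s)$, the difference $\R_n(b,s)-\hat R_n(b,s)$ is within $Q_ne(b,s)$ of its value at $(\beta,\sigma)$, where $Q_n\ge0$ and $\ex Q_n\le C$. By A1, $e(\hat\beta,\hat\sigma)=O_p(n^{-\alpha})$. With Step~1 and $\alpha\le1/2$, this yields
\begin{equation}\label{eq:master}
\R_n-\hat R_n=B_n+O_p(n^{-\alpha}+\ex A_n).
\end{equation}

\medskip\noindent\textbf{Step 3: counting donors.}
The summands of $B_n$ are bounded, and the replicated units account for a fraction at most $C\eta_n$ of all pairs. Also $|S_{ik}|^{-1/2}\le\sqrt2\,(1+|S_{ik}|)^{-1/2}$ on $\I$. Hence
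\[
\ex A_n+\ex|B_n|\le C\eta_n+C\max_{(i,k):K_i=1}\big\{\ex(1+|S_{ik}|)^{-1/2}+\pr(|S_{ik}|<h_n)\big\}.
\]
By A7, $N\to\infty$ and $N^{-1/2}\log N=O(c_n)$. Part (a) now follows from \eqref{eq:master} and Lemma~\ref{lem:donor}(i),(ii). Under the conditions of part (b), Lemma~\ref{lem:donor}(iii) gives $\ex A_n=O(c_n)$, and \eqref{eq:master} is the assertion.\qed

\subsubsection{Supplementary Lemmas}\label{sec:lemmas}
The derivative bounds in the first proof are a form of Lemma~A.1 of \citet{jiang2009}. We obtain them from concavity.

\begin{lemma}\label{lem:H}
For any probability distribution $g$ and any $\bar\lambda<\infty$, there is a $C$ such that, for all $x,y\in\mathbb R$ and $\lambda,\lambda'\in(0,\bar\lambda]$, we have $0\le H(x,\lambda)\le C(1+x^2)$ and
\[
|H(x+y,\lambda')-H(x,\lambda)|\le C(1+x^2)\big\{|y|+y^2+|\log(\lambda'/\lambda)|\big\}.
\]
\end{lemma}

\begin{proof}
Choose $a$ with $g([-a,a])\ge1/2$. Then $0\le H\le\log2+\bar\lambda(|x|+a)^2/2$.

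Let $\langle\cdot\rangle$ denote the mean under the law proportional to $e^{-\lambda(x-\gamma)^2/2}g(d\gamma)$. The first derivatives of this kernel are bounded, locally uniformly in $\lambda>0$, so we may differentiate under the integral:
\[
\partial_xH=\lambda\langle x-\gamma\rangle,\qquad \partial_\lambda H=\tfrac12\langle(x-\gamma)^2\rangle .
\]
By H\"older's inequality, $H$ is concave in $\lambda\in[0,\infty)$, and $H(x,0)=0$. Therefore
\[
0\le\lambda\,\partial_\lambda H\le H,\qquad (\partial_xH)^2\le2\lambda^2\partial_\lambda H\le2\bar\lambda H .
\]
Integrate first in $\log\lambda$ with $x$ fixed, and then in $x$.
\end{proof}

Part (i) of the next lemma uses the uniform-rank argument familiar from conformal prediction \citep{vovk2005}. Parts (ii) and (iii) use a binomial comparison, an idea taken from SMY's Lemmas~3 and~4. For independent designs, Theorem~\ref{thm:main}(a) needs only part (i).

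\begin{lemma}\label{lem:donor}
Assume A2, A4 and $N\ge2$. Fix a pair $(i,k)$ and an integer $h\ge1$, and let $S=|S_{ik}|$.
\begin{enumerate}
\item[(i)] If $K_i=1$ and the design is independent, then $\ex(1+S)^{-1/2}\le2LN^{-1/2}$ and $\pr(S<h)\le Lh/N$.
\item[(ii)] If $K_i=1$, then $\ex(1+S)^{-1/2}\le CN^{-1/2}\log N$ and $\pr(S<h)\le C(h/N)^{1/2}$.
\item[(iii)] If the design is independent and all $K_j\le2$, then $\ex[(1+S)^{-1/2}\one\{S\ge1\}]\le CN^{-1/2}\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S'\le S$ count the replicated units $j$ with $u_{j1}^2+u_{j2}^2\ge u_{i1}^2+v_{ik}^2$. If $v_{ik}$ had density $f_u$, these $N+1$ sums would be i.i.d.\ and continuous, and $S'$ would be uniform on $\{0,\dots,N\}$. Since $f_v\le Lf_u$, it follows that $\pr(S'=l)\le L/(N+1)$ for each $l$. Summing over $l$ gives both bounds.

(ii) and (iii). Put $\Delta=2M-t_{ik}$. In both cases,
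\begin{equation}\label{eq:gap}
\pr(0<\Delta\le x)\le Cx\qquad\text{for all }x>0.
\end{equation}
In case (ii), this holds because $v_{ik}^2\le M$, so that $\Delta\ge M-u_{i1}^2>0$ a.s., and $u_{i1}^2$ has a bounded density. In case (iii), it holds because $v_{ik}^2$ has a bounded density and is independent of $u_i$. In that case all $u_j^2<2M$ a.s., so $S\ge1$ forces $\Delta>0$.

Condition on $\Delta>0$ and on its value. A replicated unit $j\ne i$ is a donor whenever $u_{j1}^2$ and $u_{j2}^2$ are both at least $M-\Delta/2$. By \eqref{eq:tail}, $S$ stochastically dominates a $\mathrm{Bin}(N-1,p)$ variable with $p=(c_0\Delta/2)^2$. Hence
\[
\ex\{(1+S)^{-1}\mid\Delta\}\le\int_0^1(1-p+pz)^{N-1}dz\le\frac1{Np}\le\frac{C}{N\Delta^2}.
\]
Now use Jensen's inequality, the formula $\ex\min(1,\xi)=\int_0^1\pr(\xi>y)\,dy$ for $\xi\ge0$, and \eqref{eq:gap}:
\[
\ex\big[(1+S)^{-1/2}\one\{\Delta>0\}\big]\le\int_0^1\min\Big\{1,\frac{C}{y\sqrt N}\Big\}dy\le\frac{C\log N}{\sqrt N}.
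\]
In case (ii), Markov's inequality gives $\pr(S<h\mid\Delta)\le Ch/(N\Delta^2)$. The same formula then yields $\pr(S<h)\le C\int_0^1\{h/(Ny)\}^{1/2}dy\le C(h/N)^{1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
Sufficiency is Theorem~\ref{thm:main}(a). For necessity, note that a replicated unit has $t_{i1}>6$ a.s., and so has no donor. Only units with $K_i=1$ contribute to $A_n$. By Lemma~\ref{lem:donor}(ii) and \eqref{eq:master}, $\R_n-\hat R_n=B_n+O_p(c_n)$. Since $\mu\ge0$ and $t_{i1}/v_{i1}^2\le4$, every summand of $B_n$ is at least $\frac12\log(\pi/2)$.

Put $x=(h_n/N)^{1/2}\le1$. The expected number of units with $u_j^2\ge6-x$ is $Nx^2/2=h_n/2$. By Markov's inequality, with probability at least $1/2$ there are fewer than $h_n$ of them. On this event, every unit with $t_{i1}\ge6-x$ is omitted.

The number $J$ of units with $t_{i1}\ge6-x$ is distributed as $N+\mathrm{Bin}(n-N,p)$. Here $p=x^2/2$ in the first design and $p=x/2$ in the second. In both, $\delta_n=\eta_n+2p$, so
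\[
\ex J\ge n\max(\eta_n,p)\ge n\delta_n/3 .
\]
As $\operatorname{Var}J\le\ex J$ and $\ex J\ge N\to\infty$, we have $J/\ex J\to1$ in probability. Therefore
\[
\liminf_{n\to\infty}\pr\big\{B_n\ge\tfrac18\log(\pi/2)\,\delta_n\big\}\ge\tfrac12 ,
\]
and \eqref{eq:claim} forces $\delta_n=O(c_n)$.\qed

\subsection{Proof of Corollary~\ref{cor:hybrid}}
The set $\I$ depends only on $\cb$. So the proof of Theorem~\ref{thm:main}(b) applies with every sum over pairs restricted to $\I$, and $B_n$ is then absent.

For an omitted pair, \eqref{eq:Lambda} holds with Lebesgue measure in place of $g$, for which $H(x,\lambda)=\frac12\log\{\lambda/(2\pi)\}$. The difference of the two $H$ terms is then $\frac12\log(t_{ik}/u_i^2)$, which is exactly the estimate used for that pair. The term in braces has $\ex_\gamma$-mean zero at $(\beta,\sigma)$ and satisfies the bound \eqref{eq:lip}. The omitted pairs thus contribute $O_p(n^{-\alpha})$ in total.\qed

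\subsection{Remarks on the formulation}\label{sec:remarks}
\textbf{Integrating over the estimators.}
One may prefer the target $\bar\R_n=\kappa_n^{-1}\sum_{i,k}\ex_\gamma\{\Lambda_{ik}(\hat\beta,\hat\sigma)\}$, as in SMY's equation (3). A1 alone does not make it finite, since A1 permits $\ex_\gamma\log\hat\sigma=\infty$. Suppose also that $\ex\log^2(\hat\sigma/\sigma)=O(n^{-2\alpha})$. Then $\ex\,e(\hat\beta,\hat\sigma)^2=O(n^{-2\alpha})$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality, $\ex|\bar\R_n-\R_n(\beta,\sigma)|=O(n^{-\alpha})$. So Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} hold for $\bar\R_n$ as well.

\medskip\noindent\textbf{A second reading of A4.}
SMY's text could also mean that the aggregated pairs $(u_i,v_{i1})$ are i.i.d.\ from a fixed law. This does not rescue \eqref{eq:claim}. If $u_i^2$ and $v_{i1}^2$ are uniform on $[2,3]$, no pair has a donor. The counterexample of Section~\ref{sec:theory} then applies for every $\eta_n$.

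\medskip\noindent\textbf{The condition $K_i\le2$.}
This condition cannot be dropped from Theorem~\ref{thm:main}(b). In the counterexample of Section~\ref{sec:theory}, change $K_1$ to $5$, take $g=N(0,1)$, and let $\beta$ and $\sigma=1$ be known. Then $S_{i1}=\{1\}$ for all $i\ge2$, and
\[
G_1(t)-\mu(t)=\frac{t}{2(1+t)}\big\{X_1^2-\ex(X_1^2\mid\cb)\big\}.
\]
So the second line of \eqref{eq:split} does not tend to zero in probability, while the first line does.

\end{document}
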